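# Adding Up Black Boxes

Claude

*Autonomous unpublished manuscript*

## A Universal Formula for the Value of Data

### Abstract

This paper derives the value of any bundle of covariates from the learning curves of its parts. The outcome is the sum of many small independent effects and Gaussian noise. Subject to a moment bound, each covariate may have any distribution and each effect any functional form and any prior. The agent updates exactly. I show that (i) the value $V$ of a bundle with $n$ observations is asymptotically the sum of the stand-alone values of its covariates with $n/(1-V)$ observations, uniformly over sample sizes and models; and (ii) this formula, with an explicit rule for selecting among its solutions, characterizes all value functions that can arise in the limit.

The formula yields exact criteria for economies of scope and for diminishing returns to observations. Economies of scope hold under all log-concave priors but can fail under others. Diminishing returns are fragile: in the homoskedastic linear model, only the Gaussian prior delivers them at every noise level. The learning curve of a merged firm is determined by the learning curves of the merging parties.

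**JEL Classification:** C11, C14, D83, L41.

**Keywords:** Value of Data, Learning Curves, Economies of Scope, Universality.

## 1 Introduction

A competition authority reviewing a merger between two data holders needs to know what their data are worth together. It can ask each party how its accuracy varies with its sample size. It cannot expect to learn the true relation between purchase histories, location traces and the outcome, or the right prior over such relations.

Colla Rizzi (2025) gives a statistical theory of this value. He finds economies of scope, because each covariate removes noise from the estimation of the others, and diminishing returns to observations. His analysis assumes linear effects, Gaussian covariates, Gaussian priors, an approximate likelihood, and many more observations than covariates. He closes by calling for a valuation formula in the spirit of Black, Scholes and Merton. To play that role, a formula should depend only on quantities that can be measured.

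I prove that such a formula exists. Let $w_k(n)$ be the share of the outcome's variance that can be predicted from covariate $k$ alone with $n$ observations. When the outcome is a sum of many small independent effects, the value $V$ of a bundle $T$ satisfies

$$V=\sum_{k\in T}w_k\!\left(\frac{n}{1-V}\right). \tag{1}$$

A covariate can be a number, a category or an image. Its effect can be a line or a deep network, and the prior on that effect can be sparse, discrete or infinite-dimensional. These features matter only through the curves $w_k$. Three consequences follow.

First, *the formula is the only law*. Every family of nondecreasing curves of total height below one can occur, so the formula describes all limiting production functions of data.

Second, *economies of scope come from slow learning*. They hold if the marginal value of an observation to each covariate falls no faster than $1/n^2$. Every curve that violates this condition generates diseconomies of scope in some market. Log-concave priors satisfy it.

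Third, *diminishing returns do not aggregate*. A bundle can have increasing returns to observations even though each of its parts has diminishing returns.

The theorem is a limit result. Its error is bounded by a small power of the concentration of variance across covariates, and I make no claim that this bound is numerically tight. It does not cover interactions or dependence across covariates, although each covariate may itself be a vector with arbitrary internal structure.

**Related Literature.** For linear effects, equations of the form (1) are known. Tse and Hanly (1999) obtained the one for Gaussian priors. Tanaka (2002) and Guo and Verdú (2005) predicted the general version by the replica method. Reeves and Pfister (2019) and Barbier et al. (2019, 2020) proved it for i.i.d. coefficients, or blocks of fixed dimension, with observations proportional to covariates. Barbier et al. (2019) also allow a link function, which I do not. Cheng and Montanari (2024) give dimension-free formulas for ridge regression.

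For nonparametric additive models, Horowitz, Klemelä and Mammen (2006) show that a fixed number of effects can each be learned as if the others were known. Raskutti, Wainwright and Yu (2012) give minimax rates with many effects. To my knowledge, the asymptotically exact Bayes value with arbitrary effects and priors is new, as are its expression through stand-alone curves and the converse.

The proof borrows two ideas: the analysis of one additional observation through a conditional central limit theorem (Reeves and Pfister 2019), and adaptive interpolation (Barbier and Macris 2019). The comparison of regression with white noise goes back to Brown and Low (1996). I need a version of it without any smoothness assumption.

Empirically, Bajari et al. (2019), Schaefer and Sapi (2023) and Carballa-Smichowski et al. (2025) measure returns to scale and scope. Hamidieh, Mackey and Alvarez-Melis (2026) and Wu et al. (2026) study the gains from mixing observations from different domains, whereas I combine covariates on the same individuals.

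## 2 Model Setup

### 2.1 Data-Generating Process

There are finitely many covariates. Covariate $k$ of individual $i$ is a draw $x_k^i\sim\mu_k$ from a standard Borel space. The outcome is

$$y^i=\sum_k f_k(x_k^i)+\varepsilon^i,\qquad \varepsilon^i\sim\mathcal N(0,\sigma^2),\quad \sigma>0.$$

The ***effect*** $f_k=f_k(\theta_k,\cdot)$ is a jointly measurable function of the covariate and of an unknown parameter $\theta_k$ with an arbitrary prior. Effects are centered: $\int f_k\,d\mu_k=0$ for every $\theta_k$. All the $\theta_k$, $x_k^i$ and $\varepsilon^i$ are mutually independent.

Let $s_k\equiv\mathbb E[f_k(x_k)^2]$ and normalize $\sigma^2+\sum_k s_k=1$. The ***concentration of variance*** is the Herfindahl index

$$\eta\equiv\sum_k s_k^2.$$

**Assumption 1 (Moments).** $\mathbb E[f_k(x_k)^6]\le\kappa s_k^3$ *for every $k$.*

The effects in Colla Rizzi (2025) are $f_k=\beta_kx_k$ with both factors Gaussian, so that $\kappa=225$. The term $\varepsilon$, which I add, stands for what cannot be collected.

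**Notation.** A set in a subscript denotes a sum, as in $f_T=\sum_{k\in T}f_k$ and $s_T=\sum_{k\in T}s_k$. The norm $\|\cdot\|$ is the $L^2$ norm over covariates, so $\|f_T\|^2=\sum_{k\in T}\|f_k\|^2$.

### 2.2 Dataset Design

A design $(n,T,P)$ specifies a sample size, training covariates $T$, and prediction covariates $P\subseteq T$. The agent observes $D_{n,T}=(y^i,x_T^i)_{i\le n}$ and the covariates $x_P$ of a new individual. Under quadratic loss she predicts the posterior mean of his outcome.

**Definition 1.** The ***value*** of a design is one minus her expected loss:

$$V(n,T,P)=\sum_{k\in P}\mathbb E\big\|\mathbb E[f_k\mid D_{n,T}]\big\|^2 .$$

The ***stand-alone curve*** of covariate $k$ is $w_k(t)\equiv V(\lfloor t\rfloor,\{k\},\{k\})$.

Each term of the sum is nondecreasing in the agent's information.

A second curve is convenient for computation. In an orthonormal basis of $L^2(\mu_k)$, let $Y_{k,t}$ be the path $(rf_k+B_{k,r})_{r\le t}$, where the coordinates of the $B_k$ are independent Brownian motions. The ***white-noise curve*** is

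$$g_k(t)\equiv\mathbb E\big\|\mathbb E[f_k\mid Y_{k,t}]\big\|^2 .$$

## 3 The Value of a Dataset Design

### 3.1 The Valuation Formula

The next definition applies to any nonnegative, nondecreasing curves whose sum is at most $1-\sigma^2$.

**Definition 2.** For real $n>0$, the ***effective sample size*** $\tau(n,T)$ is the largest maximizer over $t>0$ of

$$\Pi_{n,T}(t)\equiv n\log t-\int_0^t\big(1-w_T(r)\big)\,dr .$$

The ***formula value*** is $V^*(n,T,P)\equiv w_P(\tau(n,T))$.

**Lemma 1 (Effective Sample Size).** *Every maximizer $t$ is a continuity point of $w_T$ and satisfies $t=n/(1-w_T(t))\in[n,n/\sigma^2]$. Moreover, $\tau(bn,T)\ge b\,\tau(n,T)$ for $b\ge1$.*

Thus $V^*(n,T,T)$ solves (1), and $\Pi$ selects among the solutions when there are several.

**Theorem 1 (Valuation Formula).** *There are an absolute constant $c>0$ and a constant $C=C(\sigma,\kappa)$ such that, with $\epsilon=C\eta^c$, every design with $n\ge1$ satisfies*

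$$V^*(e^{-\epsilon}n,T,P)-\epsilon\;\le\;V(n,T,P)\;\le\;V^*(e^{\epsilon}n,T,P)+\epsilon .$$

*The same holds when $V^*$ is built from the curves $g_k$.*

The proof gives $c=1/384$. The constants do not depend on the sample size, the number of covariates or the complexity of the effects. The small shift in $n$ accommodates jumps in $V^*$.

Intuitively, an agent who holds one covariate faces noise of variance close to one. An agent who holds the bundle can subtract what she has learned about the other effects, leaving noise of variance $1-V$. The proof shows that this residual acts like Gaussian noise, and that a small effect is learned at a speed that depends only on the ratio of observations to noise.

For Gaussian linear effects, $g_k(t)=s_k^2t/(1+s_kt)$, and the formula becomes

$$V^*(n,T,P)=\sum_{k\in P}\frac{s_k^2}{s_k+\lambda},\qquad \lambda=\frac{1-V^*(n,T,T)}{n}.$$

Colla Rizzi's expression has $\lambda=(1-s_T)/n$. Outside his regime, the variance that is observed but not yet learned also counts as noise.

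### 3.2 The Formula Is the Only Law

Take a sequence of models with common $\sigma$ and $\kappa$ and with $\eta\to0$. In each, choose $m$ disjoint groups of covariates and a scale $N$, with $N\to\infty$. Identify subsets of $\{1,\dots,m\}$ with unions of groups. Call $v$ a ***limit value function*** if, along some such sequence, $V(\lfloor Nt\rfloor,T,P)\to v(t,T,P)$ for almost every $t>0$ and all $P\subseteq T$.

**Theorem 2 (Characterization).** *A function $v$ is a limit value function if and only if it equals, for almost every $t$, the formula value of some nonnegative nondecreasing curves $w_1,\dots,w_m$ with $\sum_jw_j(\infty)<1$. Every such function arises from linear effects of vector-valued Gaussian covariates.*

So $m$ curves determine the values of all $3^m$ pairs $(T,P)$, and nothing but monotonicity restricts their shapes.

## 4 Economies of Scope and Scale

### 4.1 Economies of Scope

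Colla Rizzi calls the convexity of his shrinkage factor in $\lambda$ the House Party Effect. It has a model-free counterpart.

**Definition 3.** A curve $w$ satisfies the ***House Party condition*** if $\lambda\mapsto w(1/\lambda)$ is convex on $(0,\infty)$.

For a differentiable curve, this says that $t^2w'(t)$ is nondecreasing. If the remaining error is proportional to $(t+t_0)^{-a}$, the condition holds exactly when $a\le1$.

**Proposition 1 (Economies of Scope).**

*(i) If every curve satisfies the House Party condition, then (1) has a unique solution and $V^*(n,T,P)$ is supermodular in $(T,P)$ for every $n$.*

*(ii) Suppose a bounded curve $w$ violates the condition. Then there are $\delta,a>0$ such that, for the three curves $\delta w$, $a$, $a$ and an interval of sample sizes, adding the second to a bundle that contains only the first strictly lowers the contribution of the third.*

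**Proposition 2 (Log-concave Priors).** *Suppose $f_k=\beta_k'\phi_k(x_k)$, where $\phi_k$ is any finite vector of centered features and $\beta_k$ has a log-concave prior. Then every $g_k$ satisfies the House Party condition. For every $n$, the exact value $V(n,\cdot,\cdot)$ is within $C\eta^c$ of a supermodular function.*

**Corollary 1.** *Economies of scope can fail in the limit in the linear model with Gaussian covariates and coefficients uniform on $\{-1,1\}$.*

A discrete coefficient is essentially known once the noise is low enough. Two datasets that can each bring the noise down to that level are substitutes.

### 4.2 Returns to Observations

**Proposition 3 (Returns to Observations).** *$V^*(n,T,T)$ is concave in $n$ if and only if $1/(1-w_T(t))$ is concave in $t$.*

This is more demanding than concavity of $w_T$. For example, $w_T(t)=S(1-e^{-t})$ is concave but fails the criterion whenever $S>1/2$. New observations reduce the residual noise, which makes all earlier observations more informative.

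**Corollary 2.** *Let $f_k=\beta_kx_k$, with covariates of equal variance and i.i.d. coefficients of mean zero, variance one and finite sixth moment. The limit value of the full bundle is concave in the sample size for every $\sigma\in(0,1)$ if and only if the coefficients are Gaussian.*

Uniform and Laplace priors therefore give economies of scope together with a range of increasing returns to observations when noise is low.

## 5 Application: Data-driven Acquisitions

A regulator need not measure a curve for every covariate. Let two firms hold disjoint sets $T_1$ and $T_2$, each of which may explain a large share of the variance. Write $V_1$, $V_2$ and $V_{12}$ for the formula values of $T_1$, $T_2$ and their union, each used for both training and prediction.

**Proposition 4 (Merger Formula).** *The curves $V_1$ and $V_2$ determine $V_{12}$. For every $n$ there are $n_1,n_2\ge n$ such that*

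$$V_{12}(n)=V_1(n_1)+V_2(n_2),\qquad \frac{n}{1-V_{12}(n)}=\frac{n_1}{1-V_1(n_1)}=\frac{n_2}{1-V_2(n_2)}.$$

Suppose the House Party condition holds and each firm explains 30 percent of the variance with seven million observations. Each then has an effective sample size of ten million, so the merged firm explains 60 percent with four million linked observations. Computing this requires no exchange of data between the firms.

## 6 Conclusion

When an outcome has many small independent causes, the value of combining data is determined by the learning curves of the parts. Whether there are economies of scope or scale depends on the shape of those curves, and Propositions 1 and 3 state which shapes to test for. Interactions across covariates, correlation between them, and the sharp error rate remain open.

## A Proofs

### A.1 Tools

Throughout, $C$ depends only on $(\sigma,\kappa)$ and may change between lines. Theorem 1 is trivial when $\epsilon\ge1$, so I take $\eta$ small. Put $\alpha\equiv\eta^{1/48}$. I write $I$ for mutual information, $H$ for differential entropy and $\mathrm{KL}$ for relative entropy.

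Assumption 1 and the Cauchy–Schwarz and Rosenthal inequalities give, for every set $S$,

$$s_k\le\eta^{1/2},\qquad \sum_ks_k^{3/2}\le\eta^{1/2},\qquad \operatorname{Var}\|f_S\|^2\le C\eta,\qquad \mathbb Ef_S(x)^6+\mathbb Ey^6\le C .$$

I use five standard facts.

**(a)** (Guo, Shamai and Verdú 2005; Zakai 2005.) Let $Y_t$ be a white-noise observation of a square-integrable, Hilbert-valued $X$, with noise independent of $(X,\mathcal G)$. Then
$$I(X;Y_t\mid\mathcal G)=\tfrac12\int_0^t\mathbb E\|X-\mathbb E[X\mid\mathcal G,Y_r]\|^2dr.$$
In particular, $I_k(t)\equiv I(\theta_k;Y_{k,t})=\frac12\int_0^t(s_k-g_k)$.

**(b)** (Lindeberg.) For independent centered $Z_j$ of total variance $v$,
$$|\mathbb Ee^{i\omega\sum Z_j}-e^{-\omega^2v/2}|\le C|\omega|^3\textstyle\sum_j\mathbb E|Z_j|^3.$$

**(c)** (Efron–Stein.) If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

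**(d)** (Talagrand 1996.) A law with relative entropy $D$ from $\mathcal N(0,vI_n)$ can be coupled with it at mean squared distance at most $2vD$.

**(e)** If $\mathbb Ee^{-\Lambda}\le1$, as for any log-likelihood ratio under its numerator law, then $\mathbb E\Lambda_-\le1$ and $\mathbb E\Lambda_-^2\le2\mathbb E\Lambda$. This follows from $z_-\le e^{-z}$ and $z_-^2/2\le e^{-z}-1+z$.

**Lemma 2.**

*(i) For Hilbert-valued $X$ and $\mathcal G\subseteq\mathcal G'$,*
$$\mathbb E\|\mathbb E[X|\mathcal G']-\mathbb E[X|\mathcal G]\|^2\le3\big(\mathbb E\|X\|^4\,I(X;\mathcal G'|\mathcal G)\big)^{1/2}.$$

*(ii) Let $A,A'$ be square-integrable vectors in $\mathbb R^n$, and let $Z\sim\mathcal N(0,vI_n)$ be independent of $(A,A',\mathcal G)$. For $0<a<1$,*
$$H(A'+Z|\mathcal G)\le H(A+Z|\mathcal G)+\frac n2\log\frac1{1-a}+\frac{\mathbb E|A'-A|^2}{2av}.$$

*(iii) Let $R$ be real with $\mathbb ER^2=M\le1$, and suppose that for all $\omega$,*
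$$\mathbb E\big|\mathbb E[e^{i\omega R}|\mathcal G]-e^{-\omega^2M/2}\big|^2\le\delta(1+|\omega|^3).$$
*Let $Z\sim\mathcal N(0,v)$ be independent of $(R,\mathcal G)$, with $\sigma^2/2\le v\le1$. Then*
$$\tfrac12\log\big(2\pi e(M+v)\big)-H(R+Z|\mathcal G)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(R+Z|\mathcal G)\,\big\|\,\mathcal N(0,M+v)\big)\le C\delta^{1/3}.$$

*Proof.* (i) Given $\mathcal G'$, couple $X$ maximally with a draw $\tilde X$ from the law of $X$ given $\mathcal G$. Let $d=\Pr(X\ne\tilde X|\mathcal G')$. The squared difference of means is at most $d\,\mathbb E[\|X-\tilde X\|^2|\mathcal G']$. Apply Cauchy–Schwarz, the bound $\mathbb E\|X-\tilde X\|^4\le16\mathbb E\|X\|^4$, and Pinsker's inequality $\mathbb Ed^2\le I(X;\mathcal G'|\mathcal G)/2$.

(ii) Split $Z=Z_1+Z_2$ into independent parts of variances $(1-a)v$ and $av$. Conditionally on $\mathcal G$,
$$I(A';A'+Z)\le I(A;A+Z_1)+I(A'-A;A'-A+Z_2).$$
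The last term is at most $\mathbb E|A'-A|^2/(2av)$. Also $H(A+Z_1)\le H(A+Z)$ and $H(Z)-H(Z_1)=\frac n2\log\frac1{1-a}$.

(iii) The equality holds because $\mathbb E(R+Z)^2=M+v$. Its left side is at most $C$, so assume $\delta<1/2$. Let $p$ and $\varphi$ be the two densities. Both are bounded by $C$, and Plancherel's identity gives $\mathbb E\int(p-\varphi)^2\le C\delta$.

The integrand $p\log(p/\varphi)-p+\varphi$ is at most $(p-\varphi)^2/\varphi$. It is also at most $C(1+z^2)p+\varphi$. Let $z_0^2=(M+v)\log(1/\delta)$. On $|z|\le z_0$ we have $1/\varphi\le C\delta^{-1/2}$, so this region contributes at most $C\delta^{1/2}$. For the rest, equality of second moments gives
$$\mathbb E\!\int_{|z|>z_0}\!(1+z^2)p=\int_{|z|>z_0}\!(1+z^2)\varphi+\mathbb E\!\int_{|z|\le z_0}\!(1+z^2)(\varphi-p)\le C(1+z_0)^{5/2}\delta^{1/2}\le C\delta^{1/3}.\qquad\square$$

By (b) and $\operatorname{Var}\|f_S\|^2\le C\eta$, part (iii) applies to $R=f_S(x)$ given $\theta$, with $\delta=C\eta^{1/2}$. Hence
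$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(f_S(x)+Z\mid\theta)\,\big\|\,\mathcal N(0,s_S+v)\big)\le C\eta^{1/6}. \tag{2}$$

**Proof of Lemma 1.** The function $\Pi_{n,T}$ tends to $-\infty$ at both ends. Its one-sided derivatives are $n/t-1+w_T(t\pm)$. At a maximizer the left derivative is nonnegative and the right one nonpositive. Since $w_T(t-)\le w_T(t+)$, both vanish. This proves the first claim.

Suppose $t$ maximizes $\Pi_{n,T}$ up to an error $\delta n$, and $t'$ maximizes $\Pi_{n',T}=\Pi_{n,T}+(n'-n)\log(\cdot)$. Adding the two inequalities gives
$$(n'-n)\log(t/t')\le\delta n. \tag{3}$$
With $\delta=0$, this shows that maximizers are nondecreasing in $n$. So is $\tau/n=1/(1-w_T(\tau))$, which proves the second claim. $\square$

For $0<\delta\le1$, take $n'=e^{\pm\sqrt\delta}n$ in (3) and use the second claim. Any such near-maximizer $t$ then satisfies
$$\tau(e^{-3\sqrt\delta}n,T)\le t\le\tau(e^{3\sqrt\delta}n,T). \tag{4}$$

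### A.2 The Information in a Bundle

Fix $T$. Let $u=1-s_T$ and $\ell(a)=\frac12(au-1-\log(au))$. The function $\ell$ is convex, and
$$\tfrac12\log(1+M/u)=\min_{a>0}\{aM/2+\ell(a)\},\qquad\text{attained at }a=1/(u+M). \tag{5}$$
For $\mathbf r\in[0,n]^T$, write $Y_{\mathbf r}=(Y_{k,r_k})_{k\in T}$ and
$$\Phi(\mathbf r)\equiv\min_{t>0}\Big\{\sum_{k\in T}I_k(r_k+t)+n\,\ell(t/n)\Big\}.$$
By the first-order condition, the minimizers lie in $[n,n/u]$.

**Lemma 3.** *If $n\ge\eta^{-1/2}$, then $|I(\theta_T;D_{n,T},Y_{\mathbf r})-\Phi(\mathbf r)|\le C\alpha n$.*

*Proof.* **Step 1: the omitted effects can be made Gaussian.** Let $X$ collect the observed covariates, and let $\xi=(y^i-f_T(x^i))_{i\le n}$. This vector is independent of $(\theta_T,X,Y_{\mathbf r})$. The information therefore equals
$$I(\theta_T;Y_{\mathbf r})+H(f_T(X)+\xi\mid X,Y_{\mathbf r})-H(\xi).$$
Write $\xi=\xi'+Z$, where $Z$ carries half the variance of $\varepsilon$. By (2) and convexity, $\xi'$ has relative entropy at most $Cn\eta^{1/6}$ from $\mathcal N(0,(u-\sigma^2/2)I_n)$. Couple the two by (d). Apply Lemma 2(ii) with $a=\eta^{1/12}$ to both entropies, in both directions. Replacing $\xi$ by $\mathcal N(0,uI_n)$ thus changes the information by at most $Cn\eta^{1/12}$.

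For the rest of the proof, outcomes are $f(x^i)+\zeta_i$ with $f=f_T$ and $\zeta_i\sim\mathcal N(0,u)$, and $\theta$ means $\theta_T$. Let $\mathcal G_{j,t}$ consist of the first $j\le n$ observations and of $(Y_{k,r_k+t})_{k\in T}$. Define
$$F(j,t)=I(\theta;\mathcal G_{j,t}),\qquad \hat f=\mathbb E[f\mid\mathcal G_{j,t}],\qquad M(j,t)=\mathbb E\|f-\hat f\|^2 .$$

**Step 2: the realized information concentrates.** Let $\iota_{j,t}=\log[p(\mathcal G_{j,t}|\theta)/p(\mathcal G_{j,t})]$. I claim that for $t\le3n/\sigma^2$,
$$\operatorname{Var}\iota_{j,t}\le C(n+n^2\eta). \tag{6}$$
For a second parameter $\tilde\theta$, let $d_k=f_k-\tilde f_k$ and $d=\sum_{k\in T}d_k$. Then $\iota=-\log\int e^{-\mathcal E}\,\pi(d\tilde\theta)$, where $\pi$ is the prior and
$$\mathcal E=\sum_{i\le j}\frac{d(x^i)^2+2\zeta_id(x^i)}{2u}+\sum_{k\in T}\Big[\frac{r_k+t}2\|d_k\|^2+\langle d_k,B_{k,r_k+t}\rangle\Big].$$

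Cut each white-noise path into $n$ increments of equal length, which is at most $C$. Group the $i$th increments of all paths into one piece. Given $\theta$, the data consist of at most $2n$ independent pieces.

Deleting a piece changes $\iota$ by a log-likelihood ratio $\Lambda$. By Jensen's inequality, $\Lambda$ is at most the average of that piece's term in $\mathcal E$, with $\tilde\theta$ drawn from the posterior given the other pieces. Both $\theta$ and $\tilde\theta$ then have law $\pi$, and the pair is independent of the deleted covariates and noise. Hence $\mathbb E\Lambda_+^2\le C$, and (e) gives $\mathbb E\Lambda^2\le C$. By (c), $\mathbb E\operatorname{Var}(\iota|\theta)\le Cn$.

Next define $\mathcal E^{(k)}$ and $\iota^{(k)}$ by setting $d_k=0$. As functions of $(\theta,X,\zeta,B)$, they do not involve $\theta_k$, the $k$th covariate or $B_k$. The difference
$$\Lambda_k=\iota-\iota^{(k)}=\log[p(\mathcal G_{j,t}|\theta_k)/p(\mathcal G_{j,t})]$$
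is a log-likelihood ratio. By Jensen's inequality it is at most the average of $\mathcal E-\mathcal E^{(k)}$ under the measure proportional to $e^{-\mathcal E^{(k)}}\pi$. Under that measure $\tilde\theta_k$ keeps its prior law. Since $d_k$ is centered, averaging over the $k$th covariate and $B_k$ removes the terms linear in $d_k$. Therefore
$$\mathbb E[\Lambda_k|\theta]\le Cn(\|f_k\|^2+s_k).$$
The positive part of $\mathbb E[\Lambda_k|\theta]$ has second moment at most $Cn^2s_k^2$. By (e), its negative part has second moment at most $2\mathbb E\Lambda_k\le Cns_k$. Summing over $k$ in (c) gives $\operatorname{Var}\mathbb E[\iota|\theta]\le C(n^2\eta+n)$, which proves (6).

**Step 3: one more observation.** Let $h=n\eta^{3/16}$ and $\gamma(j,t)=M(j,t)-M(j,t+h)$. I claim that for $j<n$ and $t\le2n/\sigma^2$,
$$0\le\tfrac12\log\big(1+M(j,t)/u\big)-\big[F(j+1,t)-F(j,t)\big]\le C\big(\gamma(j,t)^{1/6}+\alpha\big). \tag{7}$$
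Drop the arguments $(j,t)$. Let $Q=hf+B$ be the next white-noise increment, of length $h$.

Let $\Sigma$ be the posterior covariance operator of $f$ given $\mathcal G$. The increment $Q$ measures the component of $f$ along the top eigenvector of $\Sigma$ with error variance $1/h$. It does not raise the expected error in the other directions. Thus $\mathbb E\|\Sigma\|_{\rm op}\le\gamma+1/h$. For an independent posterior draw $\tilde f$, since $\mathbb E\operatorname{tr}\Sigma\le1$,
$$\mathbb E|\langle f-\hat f,\tilde f-\hat f\rangle|\le\mathbb E(\operatorname{tr}\Sigma^2)^{1/2}\le(\gamma+1/h)^{1/2}. \tag{8}$$

Let $\Lambda$ be the log-likelihood ratio between the law of $Q$ given $\mathcal G$ and the law of $h\hat f+B$. The Gaussian likelihood formula gives
$$\tfrac h2\|f-\hat f\|^2=\iota_{j,t+h}-\iota_{j,t}+\Lambda-\langle f-\hat f,B\rangle .$$
Taking expectations and using (a), $\mathbb E\Lambda\le h\gamma/2$. By (e), $\mathbb E|\Lambda-\mathbb E\Lambda|\le h\gamma+2$. The last term of the display has mean absolute value at most $\sqrt h$. With (6) and $n\ge\eta^{-1/2}$,
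$$\mathbb E\big|\|f-\hat f\|^2-M\big|\le2\gamma+C\frac{\sqrt n+n\sqrt\eta}{h}\le2\gamma+C\eta^{1/16}. \tag{9}$$

For a new individual with covariates $x$, let $R=(f-\hat f)(x)$ and $\chi=\mathbb E[e^{i\omega R}\mid x,\mathcal G]$. Then
$$\mathbb E\chi=\mathbb Ee^{i\omega(f-\hat f)(x)},\qquad \mathbb E|\chi|^2=\mathbb Ee^{i\omega(f-\tilde f)(x)}.$$
Given $(\theta,\tilde\theta,\mathcal G)$, each exponent is a sum over $k$ of independent centered terms. Their third absolute moments sum to at most $C\eta^{1/2}$ in expectation. By (8) and (9), the two variances $\|f-\hat f\|^2$ and $\|f-\tilde f\|^2$ are within $\delta=C(\gamma^{1/2}+\eta^{1/16})$ of $M$ and $2M$ in mean. Applying (b) and expanding the square,
$$\mathbb E|\chi-e^{-\omega^2M/2}|^2\le C\delta(1+|\omega|^3).$$
Since $F(j+1,t)-F(j,t)=H(R+\zeta\mid x,\mathcal G)-\frac12\log(2\pi eu)$, Lemma 2(iii) yields (7).

**Step 4: exchanging observations for white noise.** For $a\in[1,1/u]$ we have $a\le h$. So (a) gives
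$$\tfrac a2(M-\gamma)\le F(j,t+a)-F(j,t)\le\tfrac a2M.$$
Together with (5) and (7), this implies
$$F(j+1,t)\le F(j,t+a)+\ell(a)+C\gamma(j,t)\quad\text{for every }a\in[1,1/u], \tag{10}$$
$$F(j+1,t)\ge F(j,t+a)+\ell(a)-C\big(\gamma(j,t)^{1/6}+\alpha\big)\quad\text{for }a=a_j(t)\equiv\frac1{u+M(j,t)}. \tag{11}$$

Let $L=n\eta^{1/16}$. Draw $t_n$ uniformly on $[0,L]$, and set $t_j=t_{j+1}+a_j(t_{j+1})$ for $j=n-1,\dots,0$. All these points are at most $2n/\sigma^2$. Each $a_j$ is nondecreasing, so the map $t_n\mapsto t_j$ does not shrink distances, and $t_j$ has density at most $1/L$. Since $\int_0^\infty\gamma(j,t)\,dt\le h$,
$$\mathbb E\,\gamma(j,t_{j+1})\le h/L=\alpha^6 .$$
Sum (11) along the path. Convexity of $\ell$ and monotonicity of $F(0,t)=\sum_kI_k(r_k+t)$ give
$$\mathbb EF(n,t_n)\ge\mathbb E\big[F(0,t_0-t_n)+n\,\ell\big((t_0-t_n)/n\big)\big]-C\alpha n\ge\Phi(\mathbf r)-C\alpha n.$$

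For the reverse bound, use a path with the constant step $a$ such that $na$ attains $\Phi(\mathbf r)$. Summing (10) gives $\mathbb EF(n,t_n)\le\Phi(\mathbf r)+L/2+C\alpha n$. Finally, $0\le F(n,t_n)-F(n,0)\le L/2\le\alpha n$. $\square$

### A.3 Stand-alone Curves

The errors in this subsection must be small relative to $s_k$, so that they can be summed over covariates.

Revealing all other parameters and covariates shows that $I(\theta_k;D_{n,T})\le ns_k/(2\sigma^2)$. Also $I_k(t)\le ts_k/2$. Applying Lemma 2(i) to each $f_k$ and summing gives, for $n\le t$,
$$V(n,T,P),\ w_P(t),\ g_P(t)\in\big[g_P(0),\ g_P(0)+C\sqrt{t\eta}\,\big]. \tag{12}$$

**Lemma 4.** *For all $P$ and $t\ge0$,*
$$w_P(t)\le g_P(e^{3\sqrt\alpha}t)+C\sqrt\alpha,\qquad g_P(t)\le w_P(e^{3\sqrt\alpha}t)+C\sqrt\alpha .$$

*Proof.* Fix $k$ and let $\mathcal G=(D_{j,\{k\}},Y_{k,t})$. Write $F_k(j,t)=I(\theta_k;\mathcal G)$, and let $M_k(j,t)$ be the mean squared error of $\hat f_k=\mathbb E[f_k|\mathcal G]$. For a new observation $(x,y)$, put $\xi=y-f_k(x)$ and $\rho=\mathbb E[\xi^2|\theta]$. Then $\mathbb E\rho\le1$ and $\operatorname{Var}\rho\le C\eta$.

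**Step 1: a lower bound on information.** Let $U=(f_k-\hat f_k)(x)$. Define $\tilde U$ in the same way from an independent posterior draw given $\mathcal G$. The variational inequality $\mathrm{KL}(\nu\|\nu')\ge\mathbb E_\nu\psi-\mathbb E_{\nu'}[e^\psi-1]$ and the elementary bound $e^{z-z^2/2}\le1+z+|z|^3$ give
$$I(\theta_k;x,y\mid\mathcal G)\ge\mathbb E[Uy]-\tfrac12\mathbb E[U^2y^2]-\mathbb E[\tilde Uy]-\mathbb E|\tilde Uy|^3 .$$
Here $\mathbb E[Uy]=M_k$ and $\mathbb E[\tilde Uy]=0$. By Cauchy–Schwarz, $\mathbb E|\tilde Uy|^3\le Cs_k^{3/2}$ and
$$\mathbb E[U^2y^2]=\mathbb E[U^2f_k(x)^2]+\mathbb E[U^2\rho]\le Cs_k^2+M_k+Cs_k\sqrt\eta.$$
Therefore
$$F_k(j+1,t)-F_k(j,t)\ge\tfrac12M_k(j,t)-C\alpha s_k. \tag{13}$$
By (a), $F_k(j+1,t)\ge F_k(j,t+1)-C\alpha s_k$. Iterating gives $F_k(n,t)\ge I_k(n+t)-C\alpha ns_k$.

**Step 2: an upper bound.** Add $\theta_{-k}$ to $\mathcal G$, and mark the resulting quantities with bars. Then $\bar F_k\ge F_k$ and $\bar F_k(0,t)=I_k(t)$. Given $\theta_{-k}$, the noise $\xi$ has a known density $p$. Its Fisher information $J$ satisfies $1/\rho\le J\le1/\sigma^2$.

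Let $\xi_b$ be $\xi$ with its Gaussian variance reduced by $b=\eta^{1/12}$. De Bruijn's identity says that the derivative of entropy in the Gaussian variance is half the Fisher information, which decreases in that variance. With (2), it gives
$$\tfrac b2\,\mathbb EJ\le H(\xi|\theta)-H(\xi_b|\theta)\le\tfrac12\log\frac{1-s_k}{1-s_k-b}+C\eta^{1/6}.$$
Thus $\mathbb EJ\le1+C\eta^{1/12}$. Since $(1-J)_+\le(\rho-1)_+$ and $J$ is bounded, $\mathbb E(J-1)_+^2\le C\eta^{1/12}$.

Let $K(a)=\int p(z)\log[p(z)/p(z+a)]\,dz$. I claim that $K(a)\le Ja^2/2+C|a|^3$. For $|a|\ge1$, this follows from the data-processing bound $K(a)\le a^2/(2\sigma^2)$. For $|a|<1$, it follows from Taylor's formula once $\int p(z)|(\log p)'''(z+a')|\,dz\le C$ for $|a'|\le1$.

To check that bound, note that $-\sigma^6(\log p)'''(z)$ is the third central moment of $\varepsilon$ given $\xi=z$. Hence $\int p\,((\log p)''')^2\le C$. Data processing gives $\int p(z-a')^2/p(z)\,dz\le e^{1/\sigma^2}$, and Cauchy–Schwarz completes the claim.

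It follows that
$$\bar F_k(j+1,t)-\bar F_k(j,t)\le\mathbb EK(\bar U)\le\tfrac12\bar M_k(j,t)+C\eta^{1/24}s_k .$$
By Lemma 2(i) and (a), $\bar M_k(j,t)-\bar M_k(j,t+1)\le Cs_k^{3/2}$. Using (a) again, $\bar F_k(j+1,t)\le\bar F_k(j,t+1)+C\alpha s_k$. Iterating and combining with Step 1,
$$|F_k(n,t)-I_k(n+t)|\le C\alpha ns_k. \tag{14}$$

**Step 3: from information to value.** For integers $n,m\ge1$, statements (a), (13) and (14) give
$$\tfrac m2\big(s_k-w_k(n)\big)\ge F_k(n,m)-F_k(n,0)\ge\tfrac m2\big(s_k-g_k(n+m)\big)-C\alpha ns_k,$$
$$\tfrac m2\big(s_k-w_k(n+m)\big)-C\alpha ms_k\le F_k(n+m,0)-F_k(n,0)\le\tfrac m2\big(s_k-g_k(n)\big)+C\alpha(n+m)s_k .$$
For $t\ge\eta^{-1/2}$, take $m=\lceil\sqrt\alpha\,t\rceil$, with $n=\lfloor t\rfloor$ in the first line and $n=\lceil t\rceil$ in the second. Then sum over $k\in P$. For smaller $t$, use (12). $\square$

### A.4 Proof of Theorem 1

If $n\le3\eta^{-1/2}$, the result follows from (12) and $\tau\le n/\sigma^2$.

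Now let $n\ge\eta^{-1/2}$ and $r=\sqrt\alpha\,n$. Write $V^r$ for the value when the agent also observes $Y=(Y_{k,r})_{k\in P}$. By (a),
$$s_P-V^r(n,T,P)\le\frac2r\,I(\theta_T;Y\mid D_{n,T})\le s_P-V(n,T,P).$$
Let $t_0$ and $t_r$ attain $\Phi(0)$ and $\Phi(r\mathbf 1_P)$. Evaluating each objective at the other's minimizer,
$$s_P-g_P(t_r+r)\le\frac2r\big[\Phi(r\mathbf 1_P)-\Phi(0)\big]\le s_P-g_P(t_0).$$
By Lemma 3, the middle terms of these displays differ by at most $C\sqrt\alpha$. Hence
$$V(n,T,P)\le g_P(t_r+r)+C\sqrt\alpha,\qquad V^r(n,T,P)\ge g_P(t_0)-C\sqrt\alpha .$$

Up to a constant, the objective defining $\Phi(0)$ is $-\frac12\Pi_{n,T}$ built from the $g_k$. Passing to $\Phi(r\mathbf 1_P)$ changes it by at most $r/2$. By Lemma 4, replacing the $g_k$ by the $w_k$ changes $\Pi_{n,T}$ by at most $C\sqrt\alpha\,n$ on $[n,n/\sigma^2]$. So $t_0$ and $t_r$ maximize $\Pi_{n,T}$ up to $C\sqrt\alpha\,n$, for either family of curves. Then (4) and Lemmas 1 and 4 give, for either family,
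$$V(n,T,P)\le V^*(e^{C\alpha^{1/4}}n,T,P)+C\sqrt\alpha,$$
$$V^r(n,T,P)\ge V^*(e^{-C\alpha^{1/4}}n,T,P)-C\sqrt\alpha. \tag{15}$$
The first line is the upper bound of the theorem.

It remains to remove $Y$ from (15). Let $m=\lceil\alpha^{1/4}n\rceil$. By the chain rule,
$$\sum_{j=n}^{n+m-1}I\big(Y;y^{j+1}\mid x_T^{j+1},D_{j,T}\big)\le I(Y;\theta)\le r/2 .$$
So the term for some $j$ is at most $\alpha^{1/4}$. Lemma 2(i), applied to $y^{j+1}$, gives $V^r(j,T,T)-V(j,T,T)\le C\alpha^{1/8}$. Every covariate contributes a nonnegative amount to this difference, so the same bound holds with prediction set $P$. By monotonicity in the sample size,
$$V(n+m,T,P)\ge V^r(n,T,P)-C\alpha^{1/8}.$$
For a sample size $n'>3\eta^{-1/2}$, apply this and (15) with $n=\lfloor(1-2\alpha^{1/4})n'\rfloor$, for which $n+m\le n'$. This gives the lower bound with $\epsilon=C\alpha^{1/8}=C\eta^{1/384}$. $\square$

### A.5 Proof of Theorem 2

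Suppose that, for each group $j$, the rescaled curve $t\mapsto\sum_{k\in\text{group }j}g_k(Nt)$ converges to a nondecreasing $w_j$ at its continuity points. The rescaled functions $\Pi$ then converge locally uniformly, and their maximizers stay in compact sets.

By (3), the limit has a unique maximizer for all but countably many sample sizes. By Lemma 1, every $w_j$ with $j\in T$ is continuous at that maximizer. So the formula values converge at these sample sizes, even after a vanishing shift. By Theorem 1, the exact values converge to the same limit. Helly's theorem supplies such curves along a subsequence of any sequence of models, which proves necessity.

For sufficiency, I first construct a step of height $s$ at a location $a>0$. Let $d=\lceil e^{Nas/2}\rceil$, $x\sim\mathcal N(0,I_d)$ and $f(x)=\sqrt s\,x_J$, with $J$ uniform on $\{1,\dots,d\}$. This is the classical orthogonal code, and it has $\kappa=15$.

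At white-noise time $Nt$, let $L_i$ be the likelihood ratio of index $i$ against pure noise. Then
$$g(Nt)=s\,\mathbb E\Big[L_J\Big/\sum_iL_i\Big],\qquad N^{-1}\log L_J\to st/2\ \text{ in probability}.$$
Moreover, $\mathbb E\sum_{i\ne J}L_i=d-1$ and $\mathbb E[d/\sum_iL_i]=1$. By Markov's inequality, $g(Nt)\to s$ for $t>a$ and $g(Nt)\to0$ for $t<a$.

Approximate each $w_j$ by $q$ steps of height $w_j(\infty)/q$, and use one such covariate per step. Set $\sigma^2=1-\sum_jw_j(\infty)$. Then $\eta\le1/q$. Letting $q\to\infty$ slowly enough relative to $N$, the rescaled curves converge to the $w_j$, and the first part of the proof applies. $\square$

### A.6 Proofs for Sections 4 and 5

**Proof of Proposition 1.** (i) Each $\psi_k(v)=w_k(n/(1-v))$ is nonnegative, nondecreasing, continuous and convex on $[0,1)$. The function $\sum_{k\in T}\psi_k(v)-v$ is convex, nonnegative at $0$ and negative near $1$. It therefore has exactly one zero. That zero is the increasing limit of
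$$v_0(T)=0,\qquad v_{i+1}(T)=\sum_k\mathbf 1(k\in T)\,\psi_k(v_i(T)).$$
Nonnegative nondecreasing supermodular functions are closed under sums, products, limits, and composition with nonnegative nondecreasing convex functions (Topkis 1998, Section 2.6). So $V^*(n,T,T)$ belongs to this class. So does $V^*(n,T,P)=\sum_k\mathbf 1(k\in P)\,\psi_k(V^*(n,T,T))$.

(ii) Let $\psi(\lambda)=w(1/\lambda)$. There are $\lambda>0$ and $0<a<1/4$ such that
$$\psi(\lambda)+\psi(\lambda(1-2a))<2\psi(\lambda(1-a)),$$
with $\psi$ continuous at all three points. Otherwise its small second differences would be nonnegative almost everywhere, and the monotone function $\psi$ would be convex.

Let $T$ contain the first group and $i$ of the other two. As $\delta\to0$ and $n\to1/\lambda$, Lemma 1 gives
$$V^*(n,T,T)=ia+\delta\,\psi(\lambda(1-ia))+o(\delta).$$
The second difference in $i$ is negative for small $\delta$ and all $n$ near $1/\lambda$. $\square$

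**Proof of Proposition 2.** In orthonormal coordinates, $f_k$ is a log-concave random vector. Let $\Sigma_t$ be its covariance given $Y_{k,t}$. I use two known properties. The posterior is $t$-strongly log-concave, so $\Sigma_t\preceq I/t$ (Brascamp and Lieb 1976). Also, $\Sigma_t+\int_0^t\Sigma_r^2\,dr$ is a martingale. This is the covariance identity of Eldan's (2013) stochastic localization, in the form used by Klartag and Lehec (2022).

Hence $t\Sigma_t$ has drift $\Sigma_t-t\Sigma_t^2\succeq0$, and $\mathbb E[t\Sigma_t\mid Y_{k,r}]\succeq r\Sigma_r$ for $t\ge r$. The map $A\mapsto\operatorname{tr}A^2$ is convex and increasing on positive semidefinite matrices. So $t^2g_k'(t)=\mathbb E\operatorname{tr}[(t\Sigma_t)^2]$ is nondecreasing, which is the House Party condition.

It remains to remove the shift in Theorem 1. The function $s_P-g_P(1/\lambda)$ is concave and nonnegative, so $t(s_P-g_P(t))$ is nondecreasing. Let $t\le t'$ be the effective sample sizes at $n\le n'$. Then $g_P(t')-g_P(t)\le(t'-t)/t$. The identity $n=t(1-s_T)+t(s_T-g_T(t))$ gives $n'-n\ge\sigma^2(t'-t)$. Since $t\ge n$,
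$$V^*(n',T,P)-V^*(n,T,P)\le\frac{n'-n}{\sigma^2n}.$$
Theorem 1 now gives $|V-V^*|\le C\eta^c$, and Proposition 1(i) applies to $V^*$. $\square$

Below, $m(t)$ is the minimum mean squared error for a standardized coefficient $\beta$ observed as $\sqrt t\,\beta+\mathcal N(0,1)$. A linear effect of variance $s$ has $g(t)=s(1-m(st))$.

**Proof of Corollary 1.** For $\beta=\pm1$, estimating by the sign gives $m(t)\le4e^{-t/2}$. So $tm(t)$ is not nondecreasing, and $w=1-m$ violates the House Party condition. Take $\delta$ and $a$ from Proposition 1(ii). Use $q^2$ covariates of variance $\delta/q^2$, two groups of $q$ covariates of variance $a/q$, and the scale $N=q^2/\delta$. As $q\to\infty$, the rescaled curves tend to $\delta w$, $a$ and $a$. The first part of Section A.5 gives convergence of the exact values. $\square$

**Proof of Proposition 3.** Let $h=1/(1-w_T)$ and $L(n)=1-V^*(n,T,T)$. At $t=\tau(n,T)$ we have $(n,L)=(t/h,1/h)$.

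Suppose $h$ is concave. Since $h\ge1$, the map $t\mapsto t/h(t)$ is strictly increasing, so every $t$ is an effective sample size. A supporting line $h\le a+bt$ has $a>0$. Dividing by $h$ turns it into the supporting line $L\ge(1-bn)/a$. Hence $L$ is convex.

Suppose $L$ is convex. It is then continuous, so $\tau=n/L$ takes every positive value. A supporting line $L\ge a-bn$ has $b\ge0$ and $a>0$. Dividing by $L$ turns it into the supporting line $h\le(1+bt)/a$. Hence $h$ is concave. $\square$

**Proof of Corollary 2.** With the scale $N=1/s_k$, the limit curve is $(1-\sigma^2)(1-m(t))$. So $h=1/(\sigma^2+(1-\sigma^2)m)$. For Gaussian coefficients this is $(1+t)/(1+\sigma^2t)$, which is concave.

Conversely, if $h$ is concave for every $\sigma$, then so is its limit $1/m$. We have $m(0)=1$ and $m'(0)=-1$ (Guo et al. 2011), so $1/m\le1+t$. The best linear estimator attains error $1/(1+t)$, so it must be the posterior mean. By Tweedie's formula the log-density of the observation is then quadratic, and $\beta$ is Gaussian. $\square$

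**Proof of Proposition 4.** Let $T=T_1\cup T_2$, $\tau=\tau(n,T)$ and
$$n_1=\tau(1-w_{T_1}(\tau))=n+\tau w_{T_2}(\tau).$$
Then
$$\Pi_{n_1,T_1}(t)=\Pi_{n,T}(t)+\Big[\tau w_{T_2}(\tau)\log t-\int_0^tw_{T_2}\Big].$$
The bracket is nondecreasing before $\tau$ and nonincreasing after it. Hence $\tau(n_1,T_1)=\tau$. The same argument applies to $T_2$, and the displayed identities follow.

The curve $V_i$ determines $\tau(\cdot,T_i)$, and it determines $w_{T_i}$ on the range of that function. The function $\nu\mapsto\max_t\Pi_{\nu,T_i}(t)$ is convex, has subgradient $\log\tau(\nu,T_i)$, and vanishes as $\nu\to0$. So at $t=\tau(n_i,T_i)$,
$$\int_0^t(1-w_{T_i})=n_i\log t-\int_0^{n_i}\log\tau(\nu,T_i)\,d\nu .$$
Thus $V_1$ and $V_2$ determine both $w_T$ and $\Pi_{n,T}$ on the intersection of the two ranges. By the first paragraph, this intersection contains the largest maximizer of $\Pi_{n,T}$. They therefore determine $V_{12}(n)$. $\square$
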